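# Mixed Bregman Clustering without Curvature Bounds: Asymmetry and p-Norm Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation guarantee for mixed Bregman clustering contains a curvature factor that depends on the data. Nock, Luosto and Kivinen asked whether this factor is needed, and what happens for p-norm divergences. We show that, for a generator of Legendre type, their seeding has a data-independent guarantee for every $k\ge1$ exactly when the divergence has finite asymmetry $\gamma$ on its whole domain. In that case, for $k\ge3$, the worst-case ratio is of order $\log k$ times a constant determined by triples of points, with or without the iterative phase. The ratio is always $\Omega(\gamma\log k)$ and $O(\gamma^2\log k/\log\gamma)$, and it is $O(\gamma^2\log k/\log^2\gamma)$ when the two directions have equal weight. In dimension at least three, p-norm divergences attain each of these bounds for suitable mixing weights. Their asymmetry is of order $\bar p=\max\{p,p/(p-1)\}$. Finally, when $k$ and the dimension are part of the input, the best polynomial-time ratio for p-norm divergences is $\Theta(\bar p)$ for every mixing weight, unless P = NP.

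## 1 Introduction

A clustering algorithm of the k-means type first draws $k$ seeds from the data and then improves them iteratively. Arthur and Vassilvitskii [AV07] showed that biased seeding alone brings the expected squared Euclidean potential within $O(\log k)$ of the optimum. Banerjee et al. [BMDG05] extended the iterative phase to Bregman divergences. Nock, Luosto and Kivinen [NLK08] joined these ideas and gave each cluster two centroids, one for each direction of the divergence, with weights $\alpha$ and $1-\alpha$.

Their guarantee carries two penalties. The first comes from asymmetry: the algorithm is compared with the average of the optimal potential and a reversed version of it. The second is a factor $\rho_\psi^2$ that measures how much the Hessian of the generator $\psi$ varies over the data. They ask whether this factor is necessary, and how much the seeding affects the end result. They also propose to study p-norm divergences [Gen03], for which $\rho_\psi$ is unbounded when $p\ne2$.

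Our first contribution is to show that asymmetry alone controls the algorithm. Consider a Legendre generator, and let $\gamma$ be one plus the supremum, over its whole domain, of the ratio between the two directions of the divergence. If $\gamma$ is finite, the ratio to the true optimum is, for $k\ge2$,
$$O\left(\frac{\gamma^2\log k}{\log\gamma\,(1+\beta\log\gamma)}\right),\qquad \beta=\min\{\alpha,1-\alpha\},$$
in every dimension and on all data. If $\gamma$ is infinite, the ratio of the seeding is unbounded already for $k=1$.

Our second contribution is a lower bound for each individual generator. For finite $\gamma$ and $k\ge3$, the worst-case ratio is $\Theta(\Lambda\log k)$, where $\Lambda\ge\gamma/2$ is an explicit supremum over triples of points. The lower bound survives the iterative phase. In the worst case, that phase therefore gains only a universal constant factor.

Our third contribution concerns p-norm divergences, and is summarized in Table 1. They show that both general bounds in terms of $\gamma$ are sharp. For them we also determine how far any polynomial-time algorithm can improve on the seeding.

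**Table 1.** Order of the worst-case ratio for p-norm divergences, with $\bar p=\max\{p,p/(p-1)\}$. The first three columns concern the algorithm of [NLK08] for $k,d\ge3$. The last holds for every $\alpha$ if P ≠ NP, with $k$ and $d$ part of the input.

| | $\alpha=0$ | $\alpha=1/2$ | $\alpha=1$ | best polynomial-time algorithm |
|---|---|---|---|---|
| $p\le2$ | $\frac{\bar p^2}{\log\bar p}\log k$ | $\frac{\bar p^2}{\log^2\bar p}\log k$ | $\bar p\log k$ | $\bar p$ |
| $p\ge2$ | $\bar p\log k$ | $\frac{\bar p^2}{\log^2\bar p}\log k$ | $\frac{\bar p^2}{\log\bar p}\log k$ | $\bar p$ |

Earlier guarantees for general classes of Bregman divergences assume a curvature bound [NLK08, JSB08] or $\mu$-similarity to a Mahalanobis divergence. The latter gives $O(\mu^{-2}\log k)$ for seeding [AB09]; see the survey [BLSS16]. The abstract analysis in [NN13] assumes approximate symmetry and a relaxed triangle inequality separately. Asymmetry has been used as a parameter in near neighbor search [AbV15] and in optimization [BBT17, Kin18]. That bounded asymmetry on $\mathbb R^d$ implies some relaxed triangle inequality is known from the theory of the Monge–Ampère equation [AFT98, FM04]. We need a quantitative four-point version of this fact. On the hardness side, Bregman clustering is NP-hard [ABS11], and Kullback-Leibler clustering is APX-hard [CL18].

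For powers of metrics, the analysis of seeding has been refined in [MRS20, KN26], and Reddy [Red26] determined the exact Euclidean ratio. Our triples generalize the three-point example of [MRS20]. Our lower bound instance is closest to the "hub" instance of [Red26], which is also analyzed with exponential clocks. We replace its distant points by tight pairs, which exist for every generator and are stable under the iterations.

Section 2 gives definitions. Section 3 treats general generators, and Section 4 treats p-norm divergences. Section 5 discusses the results, and Section 6 lists open problems.

## 2 Definitions

**Divergences.** Throughout, $\psi$ is of *Legendre type* on an open convex set $\mathbb X\subseteq\mathbb R^d$: it is strictly convex and differentiable, and $\|\nabla\psi\|\to\infty$ at the boundary of $\mathbb X$, if there is one. Its divergence is
$$\Delta(x\|y)=\psi(x)-\psi(y)-\langle x-y,\nabla\psi(y)\rangle .$$
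The conjugate $\psi^\star$ is again of Legendre type, and $\nabla\psi$ is a homeomorphism between the two open domains [Roc70, §26]. Moreover,
$$\Delta_\psi(x\|y)=\Delta_{\psi^\star}(\nabla\psi(y)\|\nabla\psi(x)).\tag{1}$$
We write $\sigma(x,y)=\Delta(x\|y)+\Delta(y\|x)$ and define the *asymmetry*
$$\gamma=\sup_{x\ne y}\frac{\sigma(x,y)}{\Delta(x\|y)}\in[2,\infty].$$
It equals 2 for Mahalanobis divergences, and it is infinite for the Kullback-Leibler and Itakura-Saito divergences.

**Clustering.** Fix $\alpha\in[0,1]$ and let $\beta=\min\{\alpha,1-\alpha\}$. The mixed divergence of a point $x$ from a pair of centroids $(c,c^\star)$ is
$$\chi(x)=\alpha\Delta(x\|c)+(1-\alpha)\Delta(c^\star\|x),$$
where the pair will be clear from context. For the pair $(z,z)$ we write $\delta(x,z)$ instead. Thus
$$\delta(x,y)+\delta(y,x)=\sigma(x,y),\qquad \beta\sigma(x,y)\le\delta(x,y)\le\sigma(x,y).$$

The data form a finite multiset $\mathcal S\subset\mathbb X$ with more than $k$ distinct points. The *potential* $\psi_\alpha$ of $k$ pairs is the sum over $\mathcal S$ of the smallest mixed divergence, and $\psi_{\rm opt}$ is its minimum. The best pair for a cluster $\mathcal A$ consists of its mean $c_{\mathcal A}$ and the point $c^\star_{\mathcal A}$ whose gradient is the mean gradient. We write $\psi_{\rm opt}(\mathcal A)$ for the resulting cost. By (1), the map $\nabla\psi$ identifies the problems $(\psi,\alpha)$ and $(\psi^\star,1-\alpha)$.

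**Algorithms.** Mixed Bregman Seeding (MBS) draws its first seed uniformly from $\mathcal S$. Each of the other $k-1$ seeds is drawn with probability proportional to $\min_z\delta(x,z)$, where $z$ ranges over the earlier seeds. A seed $z$ represents the pair $(z,z)$.

Mixed Bregman Clustering (MBC) runs MBS. It then alternately assigns points to their best pair and recomputes the best pair of each cluster, until nothing changes. These steps never increase the potential [NLK08]. Let $R_k^{\rm MBS}\ge R_k^{\rm MBC}$ be the suprema of $\mathbf E[\psi_\alpha]/\psi_{\rm opt}$ over all data for the two algorithms.

**Triples.** For distinct $x,y,z\in\mathbb X$, put
$$b=\delta(x,z),\quad w=\frac{\delta(x,z)}{\delta(y,z)},\quad F=\min\{b,\delta(x,y)\},\quad P=\min_{c,c^\star}\{\chi(x)+w\chi(y)\}.\tag{2}$$
Think of $z$ as a seed and of $\{x,y\}$ as a cluster with weights $1$ and $w$. Its two points are then equally likely to be drawn. Drawing $y$ leaves cost $F$, while the optimal cost is $P$. We define
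$$\Lambda=\sup_{x,y,z}\frac FP,\qquad \Gamma(\gamma,\alpha)=\frac{\gamma^2}{\ln\gamma\,(1+\beta\ln\gamma)}.$$
Constants in asymptotic notation are universal unless stated otherwise.

## 3 Approximation Ratios for General Generators

The guarantee that we start from is the following.

**Theorem 1.** [NLK08] *For a twice differentiable generator, MBS satisfies $\mathbf E[\psi_\alpha]\le8\rho_\psi^2(2+\ln k)\tilde\psi_{\rm opt}$. Here $\rho_\psi^2$ is the largest ratio between second derivatives of $\psi$ in a common direction within the convex hull of $\mathcal S$, and $\tilde\psi_{\rm opt}$ is the average of $\psi_{\rm opt}$ and the same sum with all divergences reversed.*

We first replace the triangle inequality behind this theorem. We then bound the ratio from above and below in terms of $\Lambda$.

### 3.1 From Asymmetry to a Triangle Inequality

**Lemma 1.** *If $\gamma<\infty$, then $\psi$ and $\psi^\star$ both have domain $\mathbb R^d$ and asymmetry $\gamma$. For all $m,u\in\mathbb R^d$ and $t\ge1$,*
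$$\Delta(m+tu\|m)\le t^\gamma\Delta(m+u\|m).\tag{3}$$

*Proof.* Take $m\in\mathbb X$ and let $g(t)=\Delta(m+tu\|m)$. Then $tg'(t)=\sigma(m+tu,m)\le\gamma g(t)$, so $g(t)/t^\gamma$ is nonincreasing.

If the ray reached the boundary of $\mathbb X$ at a finite $t$, both $g$ and $g'$ would therefore stay bounded there. For a Legendre function, however, $g'$ tends to infinity [Roc70, Lemma 26.2]. Hence $\mathbb X=\mathbb R^d$ and (3) holds. By (1), $\psi^\star$ has the same asymmetry, so the argument also applies to it. □

**Lemma 2.** *Let $\gamma<\infty$. For all $x,y,z,c$ and $s>0$,*
$$\Delta(y\|z)\le\Big(1+\frac{2\gamma}s\Big)\Big(\Delta(x\|z)+e^s\big(\Delta(x\|c)+\Delta(y\|c)\big)\Big).\tag{4}$$
*The same holds with the arguments of every divergence reversed.*

*Proof.* Let $h=\Delta(\cdot\|c)$ and $a=h(x)+h(y)$. Put $m=(x+y)/2$, $t=s/(2\gamma)$ and
$$x_t=x+t(x-y)=m+(1+2t)(x-m).$$
We first bound $h(x_t)$. Write $h=\ell+\Delta(\cdot\|m)$, where $\ell$ is affine and $\ell(m)=h(m)\ge0$. Then
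$$\Delta(x\|m)+\Delta(y\|m)=a-2\ell(m)\le a,\qquad \ell(x_t)\le(1+2t)\ell(x).$$
By (3),
$$h(x_t)\le(1+2t)^\gamma\big(\max\{\ell(x),0\}+\Delta(x\|m)\big)\le e^sa,$$
because the last bracket equals either $h(x)$ or $\Delta(x\|m)$.

The function $L=\Delta(\cdot\|z)-h$ is affine, and $(1+t)x=x_t+ty$. Therefore
$$tL(y)=(1+t)L(x)-L(x_t)\le(1+t)\Delta(x\|z)+e^sa.$$
Since $\Delta(y\|z)\le L(y)+a$, this gives (4). For the reversed form, apply (4) to $\psi^\star$ and use (1). □

Taking $c=x$ and $s=1$ gives a relaxed triangle inequality with constant $e(1+2\gamma)\le7\gamma$. The freedom to choose $s$ is what yields the correct logarithmic factors below.

### 3.2 Mixed Bregman Seeding

**Lemma 3.** *If $\gamma<\infty$, then $\Lambda\le120\,\Gamma(\gamma,\alpha)$.*

*Proof.* Fix a triple and a pair $(c,c^\star)$ attaining $P$ in (2). Let
$$a=\chi(x)+\chi(y),\qquad r=\sqrt\gamma,\qquad T=1+4\gamma/\ln\gamma\ge r.$$
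Add $\alpha$ times (4) at $c$ to $1-\alpha$ times its reversed form at $c^\star$. With $e^s=r$ we get
$$\delta(y,z)\le T(b+ra).\tag{5}$$
The same combination with $s=1$, and with $(x,y,z)$ replaced by $(y,x,y)$, gives $\delta(x,y)\le7\gamma a$.

Next, take $e^s=r$ again. Replace $(x,y,z,c)$ by $(c^\star,x,y,x)$ in (4), and by $(c,x,y,x)$ in its reversed form. This gives
$$\Delta(x\|y)\le T\big(\Delta(c^\star\|y)+r\Delta(c^\star\|x)\big),\qquad \Delta(y\|x)\le T\big(\Delta(y\|c)+r\Delta(x\|c)\big).$$
With weights $1-\alpha$ and $\alpha$, these add up to $\delta(y,x)\le T(\chi(y)+r\chi(x))$. As $\beta\delta(x,y)\le\delta(y,x)$, our two bounds on $\delta(x,y)$ imply
$$\delta(x,y)\le M\big(\chi(y)+r\chi(x)\big),\qquad M=\min\{7\gamma,T/\beta\}\ge r,\tag{6}$$
where $T/0=\infty$.

If $b\ge ra$, then (5) gives $1/w\le2T$. By (6), $F\le M\max\{1/w,r\}P\le2MTP$.

If $b<ra$, then (5) gives $\delta(y,z)\le2Tra$. Since $F\le b$ and $P\ge\min\{1,w\}a$,
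$$F/P\le\max\{b,\delta(y,z)\}/a\le2Tr\le2MT.$$

Finally, $T\le5\gamma/\ln\gamma$, and hence $M(1+\beta\ln\gamma)\le7\gamma+5\gamma$. Thus $2MT\le120\,\Gamma(\gamma,\alpha)$. □

**Lemma 4.** *We always have $R_1^{\rm MBS}\ge\gamma/2$. If $\gamma<\infty$, then $\Lambda\ge\gamma/2$. If $\gamma=\infty$ and $0<\alpha<1$, then $\Lambda=\infty$.*

*Proof.* Take $x\ne y$, named so that $\delta(x,y)\ge\sigma(x,y)/2$, and let $a=\min\{\Delta(x\|y),\Delta(y\|x)\}$. One of the pairs $(x,y)$ and $(y,x)$ gives $\chi(x)+\chi(y)=a$. On the data $\{x,y\}$, one uniform seed has expected potential $\sigma(x,y)/2$. This proves the first claim.

Let $\gamma<\infty$, and move $z$ to infinity along the ray from $y$ through $x$, as Lemma 1 allows. Then $b\ge\sigma(x,z)/\gamma\to\infty$, so eventually $F=\delta(x,y)$. Both $\Delta(\cdot\|z)$ and $\Delta(z\|\cdot)$ increase along rays from $z$, so $w\le1$ and $P\le a$. Thus $\Lambda\ge\sigma(x,y)/(2a)$, which proves the second claim.

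For the third claim, choose $y,z$ with $G=\sigma(y,z)/\Delta(z\|y)$ large, and scale $\psi$ so that $\Delta(z\|y)=1$. The function
$$g(t)=\langle\nabla\psi(y+t(z-y))-\nabla\psi(y),\,z-y\rangle$$
increases continuously from $0$ to $G$ on $[0,1]$ and has integral 1. Choose $t$ with $g(t)=\sqrt G$, and let $x=y+t(z-y)$. Then $1-t\le1/\sqrt G$. Hence $\sigma(x,y)=tg(t)$ and $\sigma(x,z)=(1-t)(G-g(t))$ are both at most $\sqrt G$. The pair $(x,x)$ gives $P\le w\delta(y,x)$, so
$$\frac FP\ge\frac{\delta(x,y)}{\delta(y,x)}\cdot\frac{\delta(y,z)}{\max\{b,\delta(x,y)\}}\ge\beta^2\sqrt G.\qquad\square$$

**Lemma 5.** *Fix a nonempty set of seeds and a cluster $\mathcal A$. Given that the next seed falls in $\mathcal A$, the expected new potential of $\mathcal A$ is at most $2\Lambda\,\psi_{\rm opt}(\mathcal A)$.*

*Proof.* Let $v(x)$ be the current cost of $x$, and let $\chi$ refer to the best pair for $\mathcal A$. We claim that for all $x,y\in\mathcal A$,
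$$v(y)\min\{v(x),\delta(x,y)\}\le\Lambda\big(v(y)\chi(x)+v(x)\chi(y)\big).$$
Let $z$ be the best seed for $x$. If two of $x,y,z$ coincide, the left side is zero. Otherwise, multiply $F\le\Lambda(\chi(x)+w\chi(y))$ by $v(y)$ and use $v(y)\le\delta(y,z)$.

Summing the claim over $x,y\in\mathcal A$ and dividing by $\sum_{y\in\mathcal A}v(y)$ proves the lemma. □

**Theorem 2.** *If $\gamma<\infty$, then for every $\alpha$ and $k\ge1$,*
$$R_k^{\rm MBS}\le2\Lambda(2+\ln k)\le240\,\Gamma(\gamma,\alpha)(2+\ln k).$$
*If $\gamma=\infty$, then $R_1^{\rm MBS}=\infty$.*

*Proof.* By Lemmas 3 and 4, only the first inequality remains. By [NLK08, Lemma 1], a uniform seed from $\mathcal A$ gives $\mathcal A$ the expected potential
$$\sum_{x\in\mathcal A}\big(\alpha\sigma(x,c_{\mathcal A})+(1-\alpha)\sigma(x,c^\star_{\mathcal A})\big)\le\gamma\,\psi_{\rm opt}(\mathcal A)\le2\Lambda\,\psi_{\rm opt}(\mathcal A).$$

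We finish with Dasgupta's form [Das13] of the argument of [AV07]. After $t$ seeds, let $u_t\ge k-t$ be the number of optimal clusters without a seed. Let $U_t$ be their potential and $V_t$ the potential of the other clusters. The bound above and Lemma 5 give $\mathbf E[V_t]\le2\Lambda\psi_{\rm opt}$. Put $Z_t=(u_t-k+t)U_t/u_t$, or $Z_t=0$ if $u_t=0$. Then $Z_1=0$ and $Z_k=U_k$.

Suppose the next seed falls in a cluster without a seed. That cluster is chosen in proportion to its potential, which is therefore at least $U_t/u_t$ in expectation. The factor $u_t-k+t$ is unchanged, so $Z_t$ does not increase in expectation. The other case has probability $V_t/(U_t+V_t)$ and increases $Z_t$ by at most $U_t/u_t$. Thus $\mathbf E[Z_{t+1}-Z_t]\le\mathbf E[V_t]/(k-t)$. Summing over $t<k$ and adding $\mathbf E[V_k]$ gives the result. □

### 3.3 A Lower Bound for the Complete Algorithm

**Theorem 3.** *For every Legendre generator, every $\alpha$ and every $k\ge3$,*
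$$R_k^{\rm MBC}\ge\tfrac1{60}\Lambda\ln k.$$
*In particular, if $\gamma<\infty$, then $R_k^{\rm MBS}$ and $R_k^{\rm MBC}$ are both $\Theta(\Lambda\log k)$ and at least $\gamma\ln k/120$. If $\gamma=\infty$ and $0<\alpha<1$, both are infinite.*

*Proof.* Fix a triple, with the notation of (2). Let $m=\lfloor(k-1)/2\rfloor\ge k/4$ and $B=(F/3)\ln k$. The data consist of $k+1$ distinct weighted points:

- $x$ with weight 1, and $y$ with weight $w$;
- *anchors* $z_1,\dots,z_{k-1-m}$ close to $z$, each with weight $N$;
- *satellites* $s_1,\dots,s_m$, where $s_i$ has weight $B/\delta(s_i,z_i)$.

Each $s_i$ is placed so close to $z_i$ that $\delta(s_i,z_i)<\delta(s_i,u)$ for every data point $u\ne s_i,z_i$. Joining $x$ with $y$ and leaving all other points alone shows that $\psi_{\rm opt}\le P$.

We first let $N\to\infty$, and then let the anchors and satellites tend to $z$. Real weights can be approximated by rational ones and scaled to multiplicities, since the probabilities and potentials below are continuous in the weights.

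*The seeding.* With probability tending to one, all anchors are drawn first. The remaining draws take all but one of the other $m+2$ points. Each satellite contributes exactly $B$ to the potential until it is drawn. In the limit, $x$ and $y$ each contribute $b$ until one of them is drawn. If $y$ comes first, then $x$ contributes $F$ afterwards.

The order of the draws can be generated by exponential clocks with these contributions as rates. With probability $1/2$, the clock of $y$ rings before that of $x$. Given this, the expected time until both have rung is $1/(2b)+1/F\le3/(2F)$. By Markov's inequality, both clocks ring by time $3/F$ with overall probability at least $1/4$. Independently, some satellite has not rung by then with probability
$$1-(1-e^{-3B/F})^m=1-(1-1/k)^m\ge1-e^{-1/4}>1/5.$$
Hence the point left out is a satellite $s_i$ with probability more than $1/20$.

*The iterations.* In that event, the first assignment joins $s_i$ to $z_i$ and leaves all other points alone. As $N\to\infty$, both centroids of $\{z_i,s_i\}$ tend to $z_i$. For large $N$ the second assignment is therefore the same as the first, and MBC stops. The final contribution of $s_i$ tends to $B$.

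It follows that $R_k^{\rm MBC}\ge B/(20P)=(F/P)\ln k/60$. Take the supremum over triples. The remaining claims follow from Theorem 2 and Lemma 4. □

## 4 p-Norm Divergences

Let $1<p<\infty$, $q=p/(p-1)$ and $\bar p=\max\{p,q\}$. The p-norm divergence is generated by $\frac12\|x\|_p^2$ on $\mathbb R^d$. The conjugate is $\frac12\|x\|_q^2$, so the cases $(p,\alpha)$ and $(q,1-\alpha)$ are equivalent.

### 4.1 The Ratio of Mixed Bregman Clustering

Write $x=\|x\|_p\hat x$ with $\|\hat x\|_p=1$, and let $f(x)=\|x\|_p^p/p$. Apply the Mazur map $\varphi(u)=\operatorname{sgn}(u)|u|^{p/2}$ coordinatewise, and put $\Phi(x)=\|x\|_p\varphi(\hat x)$. This is a bijection of $\mathbb R^d$. With $Q(x,y)=\|\Phi(x)-\Phi(y)\|_2^2$, expanding the definitions gives
$$\begin{aligned}\Delta(x\|y)&=\tfrac12(\|x\|_p-\|y\|_p)^2+\|x\|_p\|y\|_p\,\Delta_f(\hat x\|\hat y),\\ Q(x,y)&=(\|x\|_p-\|y\|_p)^2+\|x\|_p\|y\|_p\,\|\varphi(\hat x)-\varphi(\hat y)\|_2^2.\end{aligned}\tag{7}$$

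We also need a limit. Let $D=p\Delta_f$, which is a sum over coordinates. As $\varepsilon\to0$, the function $\xi\mapsto\frac p2\varepsilon^{-p}(\|(1,\varepsilon\xi)\|_p^2-1)$ converges to $\|\xi\|_p^p$, together with its gradient. Hence, for $\xi,\eta\in\mathbb R^{d-1}$,
$$p\varepsilon^{-p}\Delta\big((1,\varepsilon\xi)\,\|\,(1,\varepsilon\eta)\big)\to D(\xi\|\eta).\tag{8}$$
For a scalar $u\ge0$ we have $D(u\|0)=u^p$ and $D(0\|u)=(p-1)u^p$.

**Lemma 6.** *For all $x,y$, we have $Q(x,y)/(2\bar p)\le\Delta(x\|y)\le2Q(x,y)$. If $d\ge2$, then $\bar p\le\gamma\le4\bar p+1$.*

*Proof.* By (7), it suffices to compare $\Delta_f(u\|v)$ with $H=(\varphi(u)-\varphi(v))^2$ for scalars. Put $U=|u|^p$ and $V=|v|^p$.

If $uv>0$, we use a known refinement of Young's inequality (cf. [KM10]). The function $h(\nu)=\nu U+(1-\nu)V-U^\nu V^{1-\nu}$ is concave and nonnegative on $[0,1]$. It satisfies $h(1/p)=\Delta_f(u\|v)$ and $2h(1/2)=H$. Therefore $H/\bar p\le\Delta_f(u\|v)\le H$.

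If $uv\le0$, then $\Delta_f(u\|v)=U/p+V/q+U^{1/p}V^{1/q}$ lies between $(U+V)/\bar p$ and $2(U+V)$. Also, $H$ lies between $U+V$ and $2(U+V)$.

This proves the first claim, and with it $\gamma\le4\bar p+1$. The lower bound on $\gamma$ follows from (8) and $D(0\|1)/D(1\|0)=p-1$. □

**Lemma 7.** *If $d\ge3$ and $p\ge8$, then*
$$\Lambda\ge\frac{\alpha^2p^2}{7\ln p\,(1+(1-\alpha)\ln p)}.$$

*Proof.* Assume $\alpha>0$. By (8), it suffices to exhibit a triple and a pair of centroids for $D$ in the plane. With $\tau=p^{1/p}$, take
$$x=(1,0),\quad y=(0,\tau),\quad z=(\tau^2,0),\quad c=(1,0),\quad c^\star=(1,1).$$
For $u\ge1$,
$$D(1\|u)+D(u\|1)=p(u-1)(u^{p-1}-1)\le u^p\ln(u^p).\tag{9}$$
Since $1-e^{-t}\ge t/2$ on $[0,1]$, we have $p(1-\tau^{-2})\ge\ln p\ge2$. Thus
$$D(1\|\tau^2)=1+p^2\big(p(1-\tau^{-2})-1\big)\ge p^2.$$
Consequently
$$\alpha p^2\le b\le2p^2\ln p,\qquad\delta(x,y)\ge\alpha p(p-1),\qquad\delta(y,z)\ge\alpha p^2(p-1).$$
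So $F\ge7\alpha p^2/8$ and $w\le2\ln p/(\alpha(p-1))$. Next, $\chi(x)=1-\alpha$, and (9) gives
$$\chi(y)=\alpha(2p-1)+(1-\alpha)\big(1+D(1\|\tau)\big)\le2p\big(1+(1-\alpha)\ln p\big).$$
Hence $\chi(x)+w\chi(y)\le(6/\alpha)\ln p\,(1+(1-\alpha)\ln p)$, and the bound follows. □

One of the two one-sided problems behaves much better.

**Lemma 8.** *If $p\le2$ and $\alpha=1$, then $\Lambda\le384q$.*

*Proof.* Fix a scalar $v$, and let $G(t)=\Delta_f(u\|v)$ with $u=\varphi^{-1}(t)$. Put $\eta=f'(u)$ and $\zeta=f'(v)$. By (1) and the convexity of $s\mapsto s^{q/2}$,
$$G(t)=\frac{|\zeta|^q-|\eta|^q}q-|\eta|^{q-2}\eta(\zeta-\eta)\ge\tfrac12|\eta|^{q-2}(\zeta-\eta)^2.$$
We have $G'(t)=\frac2p|u|^{1-p/2}(\eta-\zeta)$ and $|u|^{2-p}=|\eta|^{q-2}$, so $G'^2\le8G$. Thus $\sqrt G$ is $\sqrt2$-Lipschitz. Summing over coordinates gives
$$\Delta_f(\hat y\|\hat z)\le2\Delta_f(\hat x\|\hat z)+4\|\varphi(\hat x)-\varphi(\hat y)\|_2^2.\tag{10}$$

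Now fix a triple, and let $Q=Q(x,y)$ and $W=b+Q$. By (7), the squared difference between any two of $\|x\|_p,\|y\|_p,\|z\|_p$ is at most $4W$. If these norms are within a factor 2 of each other, then (7) and (10) give $\Delta(y\|z)\le10W$. Otherwise the square of the largest norm is at most $16W$. In both cases $\Delta(y\|z)\le32W$, using $\Delta(y\|z)\le\frac12(\|y\|_p+\|z\|_p)^2$ in the second.

Since $F\le b$ and $F\le2Q$, we obtain $F/w\le32(F+Q)\le96Q$. Let $c$ attain $P$, and put $a=\chi(x)+\chi(y)$. Lemma 6 gives $Q\le2Q(x,c)+2Q(y,c)\le4qa$. Therefore $F/P\le\max\{F,F/w\}/a\le384q$. □

**Theorem 4.** *For the p-norm divergence with $d,k\ge3$, both $R_k^{\rm MBS}$ and $R_k^{\rm MBC}$ are*

1. *$\Theta(\Gamma(\bar p,\alpha)\log k)$, if $p\ge2$ and $\alpha\ge1/2$, or $p\le2$ and $\alpha\le1/2$;*
2. *$\Theta(\bar p\log k)$, if $p\le2$ and $\alpha=1$, or $p\ge2$ and $\alpha=0$;*
3. *$\Theta(\bar p^2\log k/\log^2\bar p)$ for each fixed $0<\alpha<1$, with constants depending only on $\alpha$.*

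*Proof.* By Theorem 3, it suffices to estimate $\Lambda$, and $\gamma=\Theta(\bar p)$ by Lemma 6. We may use duality in each part. Parts 1 and 3 follow from Lemmas 3 and 7, with $\Lambda\ge1$ covering $\bar p<8$. Part 2 follows from Lemmas 4 and 8. □

In particular, for every $\alpha$, the function $\Gamma$ in Theorem 2 is optimal up to a universal constant.

### 4.2 Arbitrary Polynomial-Time Algorithms

We reduce from the following problem. Its hardness is a consequence of Petrank's theorem, as explained in the appendix.

**Lemma 9.** *There are constants $d_0$ and $\eta_0>0$ for which the following is NP-hard. Given a graph with $n=3k$ vertices, degrees at most $d_0$ and no 4-clique, distinguish (yes) the vertices can be partitioned into triangles from (no) every family of disjoint triangles has at most $(1-\eta_0)k$ members.*

**Theorem 5.** *Fix $p$ and $\alpha$, and let $k$ and $d$ be part of the input. Clustering with the p-norm divergence has a polynomial-time $O(\bar p)$-approximation, counting the evaluation of a power as one operation. There is a universal $c_0>0$ such that, whenever $c_0\bar p>1$, approximation within $c_0\bar p$ is NP-hard, even for data in $\{-1,0,1\}^d$.*

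*Proof.* By Lemma 6, the mixed potential of any partition lies between $1/(2\bar p)$ and $2$ times the k-means potential of its image under $\Phi$. For the upper estimate, take both centroids to be the preimage of the Euclidean mean. A constant-factor k-means algorithm on $\Phi(\mathcal S)$, such as local search over the data points [KMN+04], therefore gives the first claim.

*Potentials.* For hardness, we give each vertex of the graph in Lemma 9 a vector in $\{-1,0,1\}^d$ with exactly $m$ nonzero entries. The gradient at such a vector $x$ is $m^{2/p-1}x$. For a cluster $\mathcal A$ with mean $\bar x$, this and (1) give
$$\psi_{\rm opt}(\mathcal A)=\tfrac12m^{2/p}\big(\alpha J_p+(1-\alpha)J_q\big),\qquad J_r=|\mathcal A|(1-\theta_r^{2/r}),\quad\theta_r=\|\bar x\|_r^r/m.$$
We drop the common factor $\frac12m^{2/p}$. What remains is symmetric in $(p,\alpha)$ and $(q,1-\alpha)$, so we assume $p\le2\le q=\bar p$.

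Suppose the three vectors of a triangle never have opposite signs in a coordinate, and have exactly $m-\ell\ge1$ nonzero coordinates in common. The other nonzero entries of their mean have absolute values at least $1/3$, and these sum to $\ell$. Hence $1-\theta_p\le(\ell/m)(p-1)\ln3$ and $\theta_q\ge1-\ell/m$. Also $p-1\le2/q$, $J_p\le6(1-\theta_p)$ and $J_q\le(6/q)\ln(1/\theta_q)$. For such a triangle,
$$J_p,\ J_q=O\left(\frac{\ell}{(m-\ell)\,q}\right).\tag{11}$$

Let $\omega(\mathcal A)\le3$ be the size of a largest clique in $\mathcal A$. In a no-instance, every partition into at most $k$ clusters satisfies
$$\sum_{\mathcal A}\big(|\mathcal A|-\omega(\mathcal A)\big)\ge\eta_0k,\tag{12}$$
because at most $(1-\eta_0)k$ clusters contain a triangle.

*Case $\alpha\le1/2$.* Use one coordinate per triangle of the graph. Each vertex gets the indicator vector of the triangles containing it. Pad this vector with ones in private coordinates, so that $m=d_0^2$. By (11), a yes-instance has potential $O(k/q)$.

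The support of each coordinate is a clique. In any cluster, the entries of $\bar x$ are thus at most $\omega(\mathcal A)/|\mathcal A|$, and they sum to $m$. So $\theta_q\le(\omega(\mathcal A)/|\mathcal A|)^{q-1}$. Since $2(q-1)/q\ge1$, we get $J_q\ge|\mathcal A|-\omega(\mathcal A)$. By (12), a no-instance has potential at least $\eta_0k/2$.

*Case $\alpha\ge1/2$.* Use one coordinate per vertex. The vector of $v$ has entry $-1$ at $v$, entry $0$ at the neighbors of $v$, and entry $1$ at all other vertices. Pad it with $\deg(v)$ private ones, so that $m=n$. The vectors of a triangle have no opposite signs, and $\ell\le3d_0$. We may assume $n\ge6d_0$. By (11), a yes-instance has potential $O(1/q)$.

The vertices of a cluster that are adjacent to all its other vertices form a clique. So at least $|\mathcal A|-\omega(\mathcal A)$ vertices have a non-neighbor in $\mathcal A$. In the coordinate of each such vertex, a $-1$ cancels a $1$. Since $\theta_p^{2/p}\le\theta_p\le\|\bar x\|_1/n$,
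$$J_p\ge|\mathcal A|\big(1-\|\bar x\|_1/n\big)\ge2\big(|\mathcal A|-\omega(\mathcal A)\big)/n.$$
By (12), a no-instance has potential at least $\eta_0/3$.

In both cases the gap is $\Omega(q)$. □

## 5 Discussion

Finite asymmetry is a weaker assumption than a global curvature bound. Suppose that second derivatives in a common direction differ by a factor of at most $\rho^2$. If $h$ is the second derivative along a segment, the two divergences between its endpoints are $\int_0^1th(t)\,dt$ and $\int_0^1(1-t)h(t)\,dt$. The negative part of $t-\rho(1-t)$ has $\rho^2$ times the area of its positive part, so the ratio of the two divergences is at most $\rho$. Thus $\gamma\le1+\rho$.

For Hessians between $\mu \mathrm M$ and $\mathrm M$ on all of $\mathbb R^d$, Theorem 2 therefore improves $O(\mu^{-2}\log k)$ to $O(\mu^{-1}\log k)$. We do not claim that this is tight in $\mu$. The theorem also covers divergences with no such bound: by (8), a p-norm divergence with $p\ne2$ and $d\ge2$ is not $\mu$-similar for any $\mu>0$. Note, however, that the proof of Lemma 2 evaluates $\psi$ outside the convex hull of the data. It does not allow $\gamma$ to be measured on the data alone.

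Mixing has two different effects, with each algorithm measured against its own optimum. Over all generators of a given asymmetry, $\alpha=1/2$ saves a logarithmic factor in the worst case. For a particular generator it can be costly: when $p$ is close to 1, moving from $\alpha=1$ to $\alpha=1/2$ raises the ratio from linear to almost quadratic in $\bar p$. For p-norm divergences this loss can be avoided. By the proof of Theorem 5, the partition given by Euclidean seeding on $\Phi(\mathcal S)$ has expected ratio $O(\bar p(1+\log k))$ for every $\alpha$, and takes $O(|\mathcal S|kd)$ operations.

## 6 Conclusions and Open Problems

For Legendre generators, finite asymmetry is exactly what MBS needs for a data-independent guarantee at every $k$. We determined the optimal dependence on the asymmetry, showed that for $k\ge3$ the iterative phase does not improve it, and found the order of the approximation threshold for p-norm divergences.

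The algorithm in Theorem 5 uses the Mazur map. We do not know whether every generator of asymmetry $\gamma$ admits a polynomial-time $O(\gamma)$-approximation; by that theorem, nothing asymptotically better is possible in general unless P = NP. Also, the instances in Theorem 3 have very unequal weights. How much the iterative phase helps on balanced data remains open.

## Appendix: Proof of Lemma 9

Petrank's theorem on bounded three-dimensional matching [Pet94] gives constants $B_0$ and $\varepsilon_0>0$ with the following property. Consider a family of triples on $3h$ elements, where each element lies in at most $B_0$ triples. It is NP-hard to distinguish the case where some subfamily partitions the elements from the case where every disjoint subfamily misses at least $\varepsilon_0h$ elements.

We use the local replacement of [GJ79]. Every element is a vertex. For each triple and each of its elements $v$, add vertices $a_v,b_v,c_v$ and the triangles $va_vb_v$ and $a_vb_vc_v$. Join the three vertices $c_v$ of the triple into a triangle. The graph has bounded degree, no 4-clique, no further triangles, and $n\le(3+9B_0)h$ vertices, with $n$ divisible by 3.

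Disjoint triangles can cover all nine new vertices of a triple in exactly two ways. One also covers the three elements of the triple, and the other covers none of them. A partition of the elements thus gives a partition into triangles.

Conversely, suppose disjoint triangles leave $u$ vertices uncovered. Select the triples whose nine vertices are covered in the first way. These triples are disjoint. An element that they miss is either uncovered, or covered within a gadget that has an uncovered new vertex. So they miss at most $3u$ elements. In a no-instance this forces $u\ge\varepsilon_0h/3$, and the lemma holds with $\eta_0=\varepsilon_0/(9+27B_0)$. □
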